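\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\bullet$}\par\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tmat}{{\bf T}}
\newcommand{\Smat}{{\bf S}}
\newcommand{\Svv}{\vec{\Smat}}
\newcommand{\sv}{{\bf s}}
\newcommand{\tv}{{\bf t}}
\newcommand{\bG}{\bar{G}}
\newcommand{\bpsi}{\bar{\psi}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TC}{\operatorname{TC}}

\title{Timing Channels with Uncoordinated Identical Quanta}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{center}
{\bf Abstract}
\end{center}
{\small \em We ask how much information identical quanta can carry in their
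release times when those times are statistically independent. First-passage
times are i.i.d., emissions must meet a deadline, and information rates are
taken in the limit of long deadlines. For exponential first passage we find the
largest information rate exactly, at every emission rate. It rises until about
$1.338$ quanta are released per mean first-passage time, and then stays at about
$0.5802$ nats per mean first-passage time. Every other first-passage density
with the same mean supports a strictly larger rate. If quanta may be coordinated
within independent groups of at most $k$, the ceiling for exponential first
passage becomes $(\frac12+o(1))\sqrt{k}$ as $k$ grows. For bursts of $k$ quanta
released at independent uniform times, we also express the limit at high
emission rate as a spectral integral, for every density with a bounded,
nonincreasing, integrable envelope.}

\section{Introduction}
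A cell that signals by secreting molecules can invest in two different things.
It can make more molecules, or it can build machinery that ties their release
times together, for instance by packing them into vesicles. Both cost energy.
One would like to know what each buys, preferably without a detailed model of
how the molecules travel.

Rose, Mian and Song \cite{RMS} studied a channel in which this can be made
precise. Identical quanta are released before a deadline and reach a target
after independent first-passage times. The target records the arrivals without
knowing which emission caused which. Those authors singled out independent
emission as the case that needs no coordinating machinery, and computed the
information rate of one i.i.d.\ input under exponential first passage. That rate
peaks at an intermediate emission rate, and they left open whether the peak
belongs to the channel or only to their bound. For a general first-passage
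density of mean $1/\lambda$ and emission rate $\rho$, they gave the weaker lower
bound of $\max\{\log(\lambda/\rho),0\}$ nats per quantum. This never exceeds
$1/e$ nats per mean first-passage time, and it vanishes once $\rho\ge\lambda$.

We ask what rate uncoordinated quanta can {\em guarantee} when only the mean
first-passage time is known, and how much is gained by coordinating them $k$ at
a time. For the single-server queue the guarantee is set by exponential service
\cite{AV}. Here there are two reasons to doubt such an answer. Rose and Mian
\cite{RM2} showed that exponential first passage is not the worst case for one
quantum with a deadline. Also, for given emission and arrival times the
exponential density maximizes the ordering entropy, which enters the mutual
information with a {\em positive} sign \cite[Theorems 2 and 3]{RMS}.

The exponential density nevertheless turns out to be the worst case. Let
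$\psi(a)=E[K\log(K/a)]$, where $K$ is Poisson with mean $a$. This function has a
unique maximum $\psi^*\approx0.5802$, at $a^*\approx1.338$. We prove the
following in the limit of long deadlines.
\begin{itemize}
\item With independent emission times and exponential first passage, the largest
rate is exactly $\lambda\psi(\min\{\rho/\lambda,a^*\})$ nats per unit time. One
i.i.d.\ input attains it, and the same input does strictly better under every
other density of mean $1/\lambda$ (Theorem~\ref{thm:minimax}). In particular,
the bound obtained in \cite{RMS} for the exponential density holds for all
densities of that mean.
\item Suppose bursts of $k$ quanta are released at independent uniform times,
and the first-passage density $g$ has a bounded, nonincreasing, integrable
envelope. As $\rho\to\infty$ the rate tends to
$$
\frac1{4\pi}\int_{-\infty}^{\infty}
\log\left(1+\frac{k|\hat g(\omega)|^2}{1-|\hat g(\omega)|^2}\right)d\omega ,
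$$
where $\hat g$ is the Fourier transform of $g$ (Theorem~\ref{thm:spectral}).
\item Under exponential first passage, the supremum of the rate over all
emission rates, and over all ways of coordinating quanta within independent
groups of at most $k$, is $(\frac12+o(1))\lambda\sqrt k$ as $k\to\infty$
(Theorem~\ref{thm:sqrt}).
\end{itemize}

Several of our tools come from earlier work. Intensity formulas for mutual
information were used for the Poisson channel by Kabanov \cite{Kab} and for
queues, including multiserver queues, by Sundaresan and Verd\'u \cite{SV06}.
Scoring a non-exponential server with the exponential likelihood is an idea from
\cite{AV,SV00}. Danezis \cite{Dan} argued for exponential delays in anonymity
networks from the entropy of a single message's delay, whereas we treat the
information between entire streams. The spectral integral has the form of
Pinsker's formula for Gaussian processes \cite{Pin}. To show that the quanta
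carry no more than this, we use a second-moment identity for ``broken samples''
due to Bai and Hsing \cite{BH} and extended by Jiao, Wu and Xu \cite{JWX}. The
unrestricted channel is developed further in \cite{RM1,RM2}. A spatial version
of the ordering entropy and its low-density expansion are studied in
\cite{Corr}.

After defining the problem, we bound the mutual information from above for
independent emissions and from below for i.i.d.\ emissions, and find that the
bounds meet. We then turn to bursts at high emission rate, and finally to
arbitrary coordination within groups.

\section{Problem Definition}
There are $M$ quanta, with emission times $T_m\in[0,\tau]$ and $\tau=M/\rho$.
The first-passage times $D_m$ are i.i.d.\ and independent of $\Tmat$. They have
density $g$ on $(0,\infty)$, CDF $G$ and complementary CDF $\bG=1-G$. Quantum
$m$ arrives at $S_m=T_m+D_m$, and the receiver sees the sorted vector $\Svv$.
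Except in Section~\ref{sect:vesicle} the mean $E[D]=1/\lambda$ is finite, and we
call $a=\rho/\lambda$ the {\em load}. (It is $1/\chi$ in \cite{RMS}.) The number
of quanta in flight is
$$
Q(t)=\#\{m: T_m\le t<S_m\}.
$$

An input is {\em $k$-coordinated} if the quanta can be divided into fixed groups
of at most $k$ whose emission vectors are mutually independent. The law within a
group is arbitrary and may differ from group to group. We define
\be
C^{(k)}(g,\rho)=\liminf_{M\to\infty}\ \frac1\tau\
\sup_{k\text{-coordinated }\Tmat} I(\Svv;\Tmat).
\ee
Our upper bounds will also hold with $\limsup$. The uncoordinated case is $k=1$,
and every $C^{(k)}$ is a lower bound on the unrestricted capacity $C_t=\rho C_q$
of \cite{RMS}. As in that paper, mutual information is the figure of merit, and
independence is a property of the ensemble from which emission schedules are
drawn.

All our lower bounds use the {\em vesicle input} with parameters $k$ and
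$p\in(0,1]$. Form $n=\lfloor M/k\rfloor$ vesicles of $k$ quanta. Independently
of the others, each vesicle releases all of its quanta at once: at a uniform
time in $[0,\tau)$ with probability $p$, and otherwise at $\tau$. Leftover
quanta are released at $\tau$. For $k=1$ this is an i.i.d.\ input. In the
associated {\em stationary model}, vesicles are released as a Poisson process of
rate $p\rho/k$ on the whole line.

We use four standard facts; see \cite{PW} for the first two.
\begin{itemize}
\item[(F1)] If $Y'$ is a copy of $Y$ independent of $X$, then for $w\ge0$,
$$I(X;Y)\ge E\log w(X,Y)-\log E\,w(X,Y').$$
More generally, $D(\pi\|\pi')=\sup_f\,(E_\pi f-\log E_{\pi'}e^f)$ over bounded
$f$.
\item[(F2)] Relative entropy is lower semicontinuous under weak convergence. So
are mutual information and the total correlation $\TC$, which is the relative
entropy between a joint law and the product of its marginals.
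\item[(F3)] A sample of $n$ i.i.d.\ points is a Poisson process of total mean
$n$ conditioned to have $n$ points. By Stirling's bound, its law is at most
$e\sqrt n$ times the Poisson law.
\item[(F4)] Fix $L$. Under the vesicle input, the emissions and arrivals in a
window $[t,t+L)\subset[\sqrt\tau,\tau)$ converge in total variation to those of
the stationary model as $M\to\infty$, uniformly in $t$. If $E[D]<\infty$, this
holds jointly with $Q(t)$.
\end{itemize}
Fact (F4) is the Poisson approximation to the binomial. Each vesicle contributes
with probability $O(1/n)$, and in the stationary model the expected number of
contributions from releases before time $0$ tends to zero.

\section{Mutual Information for Independent $\Tmat$}
\subsection{The Function $\psi$}
For $K$ Poisson with mean $a$ we have
\be
\psi(a)=E\left[K\log\frac Ka\right]=a\,E\left[\log\frac{K+1}{a}\right],
\qquad\psi(0)=0.
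\ee
Since $E[Kf(K)]=aE[f(K+1)]$, the series in \cite[Theorem 8]{RMS} equals
$\psi(a)/a$. Jensen's inequality gives, for $a>0$,
\be
\label{eq:psibound}
0<\psi(a)\le a\log(1+1/a)<1 .
\ee
The same function arises in the approximation of $x\log x$ by Bernstein
polynomials \cite{BS}.

To find its shape, let $\phi(x)=x\log x$. Differentiating
$\psi(a)=E\phi(K)-\phi(a)$ twice gives
$$
ae^a\psi''(a)=-1+\sum_{n\ge1}c_n\frac{a^n}{n!},
$$
where
$$
c_n=n[\phi(n+1)-2\phi(n)+\phi(n-1)]-1
=n\int_{-1}^1\frac{1-|u|}{n+u}\,du-1 .
$$
Each $c_n$ is positive by Jensen's inequality. So $\psi''$ changes sign exactly
once, from negative to positive, at some $a_1$. On $[a_1,\infty)$ the function
$\psi$ is strictly convex and bounded, so its derivative there is negative. This
proves the following lemma.

\begin{lemma}
\label{lem:psi}
The function $\psi$ has a unique maximizer $a^*$, and is increasing and concave
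on $[0,a^*]$. Hence $\bpsi(a)=\psi(\min\{a,a^*\})$ is concave, nondecreasing and
at least $\psi(a)$.
\end{lemma}
Numerically, $a^*\approx1.338$ and $\psi^*=\psi(a^*)\approx0.5802$.

\subsection{An Intensity Bound}
Suppose that the hazard rate $r=g/\bG$ is at most $\kappa$, and put $r=0$ on
$(-\infty,0]$. For exponential first passage, $r=\kappa=\lambda$ on
$(0,\infty)$. An observer who knew the emission times and which quanta were
still in flight would expect arrivals at the rate
$$
Z(s)=\sum_{m=1}^M r(s-T_m)\one\{S_m\ge s\}.
$$
We write $\Lambda(s)=E[Z(s)]$. This is the sum of the densities of the $S_m$, so
$\int\Lambda=M$. We also write $d(x,y)=x\log(x/y)-x+y$, and note that
\be
\label{eq:dbounds}
d(x,y)\le\frac{(x-y)^2}{y},\qquad d(x,y)\le\frac{(x-y)^2}{2\min\{x,y\}} .
\ee

\begin{lemma}
\label{lem:intensity}
Let $V$ be a function of $\Tmat$ with finitely many values. Let $\tZ(s)\ge0$
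depend only on $s$, $V$ and the sorted arrival times before $s$, with
$\int_0^\infty\tZ$ bounded. Then for any input,
$$
I(\Svv;\Tmat)\le H(V)+\int_0^\infty E\,d(Z(s),\tZ(s))\,ds .
$$
\end{lemma}
\begin{Proof}
A point process of intensity $\tZ$ produces exactly the points $\vec\sv$ with
density $q_0(\vec\sv\,|V)=e^{-\int\tZ}\prod_i\tZ(\vec s_i)$. So $q_0$ integrates
to at most one. Now label these points in time order, assigning the point $s$ to
a still unassigned quantum $m$ with probability proportional to $r(s-t_m)$, and
giving up if all these weights vanish. The labeled vector $\sv$ results with
density
$$
q(\sv|\tv)=q_0(\vec\sv\,|V)\prod_m\frac{r(s_m-t_m)}{Z(s_m)},
$$
and the sum of $q$ over all labelings is at most $q_0$. By the log-sum
inequality,
\begin{align*}
I(\Svv;\Tmat|V)&\le E\log\frac{f_{\Svv|\Tmat}(\Svv|\Tmat)}{q_0(\Svv|V)}
\le E\log\frac{\prod_m g(D_m)}{q(\Smat|\Tmat)}\\
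&=\sum_mE\log\bG(D_m)+E\int\tZ+\sum_mE\log\frac{Z(S_m)}{\tZ(S_m)} .
\end{align*}
Since $\bG(D_m)$ is uniform, the first sum is $-M=-E\int Z$. On the event
$S_m\ge s$, neither $Z(s)$ nor $\tZ(s)$ depends on $D_m$. Given $\Tmat$, the
density of $S_m$ at $s$ is $r(s-T_m)$ times the probability of that event. So
the last sum equals $\int E[Z\log(Z/\tZ)]\,ds$. Finally,
$I(\Svv;\Tmat)\le H(V)+I(\Svv;\Tmat|V)$.
\end{Proof}

\subsection{Independent Emissions}
Let $Y\in[0,1]$ have mean $\mu$, and let $f$ be convex on $[0,\infty)$. The line
through $(0,f(0))$ and $(1,f(1))$ lies above $f$ on $[0,1]$ and below $f$ at the
nonnegative integers. Hence $Ef(Y)$ does not decrease when $Y$ is replaced by a
Poisson variable of mean $\mu$.

For a $k$-coordinated input, $Z(s)/(k\kappa)$ is a sum of independent variables
in $[0,1]$, one per group. Replacing them one at a time gives
\be
\label{eq:convexorder}
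E\,d(Z(s),\Lambda(s))\le k\kappa\,\psi\left(\frac{\Lambda(s)}{k\kappa}\right).
\ee
For $k=1$, Lemma~\ref{lem:intensity} with constant $V$ and $\tZ=\Lambda$
therefore yields
\be
\label{eq:indepbound}
I(\Svv;\Tmat)\le\kappa\int_0^\infty\psi(\Lambda(s)/\kappa)\,ds .
\ee
By Lemma~\ref{lem:psi} and Jensen's inequality, the interval $[0,\tau]$
contributes at most $\kappa\tau\bpsi(\rho/\kappa)$.

The times after $\tau$ contribute little. By (\ref{eq:psibound}) we have
$\psi(x)\le\min\{1,3x^{2/3}\}$, and H\"older's inequality gives
$$
\int_{\tau+1}^\infty\Lambda^{2/3}\,ds\le
\left(\int_\tau^\infty(s-\tau)\Lambda\,ds\right)^{2/3}
\left(\int_1^\infty\frac{du}{u^2}\right)^{1/3}\le(M/\lambda)^{2/3}.
$$
For exponential first passage, $\Lambda(s)/\lambda\le Me^{-\lambda(s-\tau)}$ for
$s>\tau$. Since $x\log(1+1/x)$ is increasing, (\ref{eq:psibound}) then gives,
for every $k\ge1$,
\be
\label{eq:tail}
\lambda\int_\tau^\infty\psi\left(\frac{\Lambda(s)}{k\lambda}\right)ds
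\le\int_0^M\log(1+1/x)\,dx\le1+\log(1+M).
\ee
Together these estimates prove our first theorem.

\begin{theorem}
\label{thm:converse}
{\bf [Upper Bound for Independent Emissions]}

Let the $T_m\in[0,\tau]$ be independent, with arbitrary laws. If $g$ has mean
$1/\lambda$ and hazard rate at most $\kappa$, then
$$
I(\Svv;\Tmat)\le\kappa\tau\,\bpsi(\rho/\kappa)+O(M^{2/3}),
$$
with a constant depending only on $\kappa$ and $\lambda$. If $g$ is exponential,
then for every $M$ and $\tau$,
$$
I(\Svv;\Tmat)\le\lambda\tau\,\bpsi(a)+1+\log(1+M).
$$
\end{theorem}

\section{IID $\Tmat$ and General First Passage}
Now let $g$ be any density of mean $1/\lambda$. We use the vesicle input with
$k=1$ and write $b=pa$. Let $\cal T$ and $\cal S$ be the sets of emission and
arrival times in $[0,\tau)$. Then $I(\Svv;\Tmat)\ge I({\cal S};{\cal T})$, and on
$[0,\tau)$ the process $Q$ is the difference of their counting functions.

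\subsection{The Exponential Likelihood}
Let $P_e$ be the law that $({\cal T},{\cal S})$ would have if emissions were
Poisson of rate $p\rho=\lambda b$ and first passage were exponential, with no
quanta in flight at time $0$. Let $P_0$ be the law of two independent Poisson
processes of that rate. Under $P_e$ the arrivals have intensity $\lambda Q(s-)$,
so
\be
\ell=\frac{dP_e}{dP_0}
=\exp\left(\lambda\int_0^\tau(b-Q(t))\,dt\right)\prod_{s\in\cal S}\frac{Q(s-)}{b},
\ee
with $\ell=0$ if $Q$ ever becomes negative. The product of the $Q(s-)$ counts
the causal assignments of arrivals to emissions, as in \cite[Theorem 3]{RMS}.

By (F3), the true law of $\cal T$ is at most $e\sqrt M$ times the Poisson law of
rate $\lambda b$. The true law of $\cal S$ is at most $e\sqrt M$ times the
Poisson law of intensity $\lambda bG(s)$. The density of the latter with respect
to the homogeneous law is at most $\exp(\lambda b\int\bG)=e^b$. So the product
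of the true marginals is at most $e^{2+b}MP_0$. For any $w>0$ with $\log w$
bounded and $E_e[w]=1$, applying (F1) to $\ell w$ gives
\be
\label{eq:DV}
I(\Svv;\Tmat)\ge E\log\ell+E\log w-\log(e^{2+b}M),
\ee
where the expectations are under the true law.

To leading order, $E\log\ell$ depends on $g$ only through its mean. To see this,
pair each step of $Q$ down from a level with the preceding step up to that
level. This gives
$$
\sum_{s\in\cal S}\log Q(s-)=\sum_{t\in\cal T}\log Q(t)-\log\big(Q(\tau-)!\big).
$$
Given $T_m=t<\tau$, the variable $Q(t)-1$ is binomial with $M-1$ trials and
success probability $(p/\tau)\int_0^t\bG$. Uniformly for $t\ge\sqrt\tau$, it
converges to a Poisson variable $K$ of mean $b$, whatever the shape of $g$. All
the terms $\log Q(t)$ are nonnegative, so
$$
\liminf_{M\to\infty}\frac1\tau E\sum_{t\in\cal T}\log Q(t)\ge\lambda b\,E\log(K+1).
$$
For fixed $t\le\tau$, the variable $Q(t-)$ is binomial with mean at most $b$.
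Hence $E\log(Q(\tau-)!)=O(1)$, the mean size of $\cal S$ is
$\lambda b\tau+O(1)$, and $E\int_0^\tau(b-Q)\ge0$. It follows that
\be
\label{eq:insensitive}
\liminf_{M\to\infty}\frac1\tau E\log\ell
\ge\lambda b\,\big(E\log(K+1)-\log b\big)=\lambda\psi(b).
\ee

\subsection{The Gain from Non-Exponential First Passage}
We choose $w$ to detect the difference between $g$ and the exponential density.
Fix $L>0$, and let ${\bf n}_j$ be the pair consisting of the number of emissions
and the number of arrivals in $[jL,(j+1)L)$. In the stationary model, denote its
law by $\pi_g^L$, and by $\pi_e^L$ when first passage is exponential. The
covariance of the two counts is $\lambda b\int_0^LG$. So $\pi_g^L=\pi_e^L$ for
all $L$ only if $g$ is exponential.

For bounded $f$, define
$$
h(q)=E_e\big[e^{f({\bf n}_j)}\,\big|\,Q(jL)=q\big],\qquad
w=\prod_{j=0}^{\lfloor\tau/L\rfloor-1}\frac{e^{f({\bf n}_j)}}{h(Q(jL))}.
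$$
Under $P_e$ the process $Q$ is a time-homogeneous Markov chain. Thus $h$ does
not depend on $j$, and $E_e[w]=1$. Both $f$ and $\log h$ are bounded.

In the stationary model $Q(t)$ has the law of $K$ for {\em both} first-passage
densities. Using this, (F4) and Jensen's inequality,
\begin{align*}
\lim_{M\to\infty}\frac L\tau E\log w&=E_{\pi_g^L}[f]-E\log h(K)\\
&\ge E_{\pi_g^L}[f]-\log E\,h(K)=E_{\pi_g^L}[f]-\log E_{\pi_e^L}[e^f].
\end{align*}
We insert this and (\ref{eq:insensitive}) in (\ref{eq:DV}) and optimize over $f$
and $L$. The outcome is the next theorem.

\begin{theorem}
\label{thm:lower}
{\bf [Lower Bound for Any First-Passage Density]}

Let $g$ have mean $1/\lambda$. Let the $T_m$ be i.i.d., uniform on $[0,\tau)$
with probability $p>0$ and equal to $\tau$ otherwise. Then
$$
\liminf_{M\to\infty}\frac{I(\Svv;\Tmat)}{\tau}
\ge\lambda\psi(pa)+\sup_{L>0}\frac{D(\pi_g^L\|\pi_e^L)}{L}.
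$$
The last term is strictly positive unless $g$ is exponential.
\end{theorem}

\subsection{Capacity of Uncoordinated Emission}
The choice $p=\min\{1,a^*/a\}$ makes $\psi(pa)=\bpsi(a)$. For exponential first
passage, Theorems~\ref{thm:converse} and \ref{thm:lower} then meet, and we
obtain our main result.

\begin{theorem}
\label{thm:minimax}
{\bf [Minimax Rate for Independent Emissions]}

For every $\rho>0$ and every first-passage density $g$ of mean $1/\lambda$,
\be
C^{(1)}(g,\rho)\ge\lambda\,\psi\big(\min\{\rho/\lambda,\,a^*\}\big),
\ee
with equality if and only if $g$ is exponential. The i.i.d.\ input with
$p=\min\{1,\lambda a^*/\rho\}$ achieves at least this rate for all such $g$.
\end{theorem}

For exponential first passage and $p=1$ we have
$\Lambda(s)=\rho(1-e^{-\lambda s})$ on $[0,\tau]$. So (\ref{eq:indepbound}) and
Theorem~\ref{thm:lower} show that uniform emission has rate exactly
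$\lambda\psi(a)$, in agreement with \cite{RMS}. The exponential density is
therefore also the unique worst case for uniform emission, at every load.

\section{Vesicles at High Emission Rate}
\label{sect:vesicle}
In this section we fix $k$ and use the vesicle input with $p=1$. The mean of $g$
may be infinite. Let $\underline R_k(g,\rho)$ and $\overline R_k(g,\rho)$ be the
lower and upper limits of $I(\Svv;\Tmat)/\tau$ as $M\to\infty$. With
$\hat g(\omega)=E[e^{-i\omega D}]$, define
\be
F_k(x)=\frac12\log\left(1+\frac{kx}{1-x}\right),\qquad
J_k(g)=\frac1{2\pi}\int_{-\infty}^\infty F_k(|\hat g(\omega)|^2)\,d\omega .
\ee
We call $g$ {\em regular} if $g\le g^*$ for some bounded, nonincreasing,
integrable function $g^*$ on $[0,\infty)$. Every bounded unimodal density is
regular.

\subsection{Lower Bound}
Cut $[0,\tau)$ into blocks of length $L$, the last possibly shorter. Let
${\cal X}_j$ be the set of release times in block $j$. By (F3), the joint law of
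the ${\cal X}_j$ is at most $e\sqrt n$ times a product law, so their total
correlation is at most $\log(e\sqrt n)$. The chain rule gives
$$
I(\Svv;\Tmat)\ge\sum_jI(\Svv;{\cal X}_j)-\log(e\sqrt n).
$$
By (F4) and (F2), $L\underline R_k$ is therefore at least the mutual information
between the releases and the arrivals in $[0,L)$ in the stationary model.

For $\omega$ a positive multiple of $2\pi/L$ and $\theta\in\{0,\pi/2\}$, let
$$
u(t)=\sqrt{2/L}\,\cos(\omega t+\theta),\qquad
v(t)=\sqrt{2/L}\,\cos(\omega t+\theta+\arg\hat g(\omega))
$$
on $[0,L)$, and let both vanish elsewhere. The functions $u$ are orthonormal,
and $\|v\|=1$. Put $\bar v(t)=E\,v(t+D)$. Without the cutoffs we would have
$\bar v=|\hat g(\omega)|u$, so
\begin{align*}
\big\|\bar v-|\hat g(\omega)|u\big\|^2
&\le\frac2L\,E\int\big|\one_{[0,L)}(t+D)-\one_{[0,L)}(t)\big|\,dt\\
&=\frac4L\,E\min\{D,L\}.
\end{align*}
This tends to zero as $L\to\infty$, uniformly in $\omega$.

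Let $U$ be the sum of $u$ over the vesicle release times and $V$ the sum of $v$
over the arrival times. By the variance formula for Poisson sums, their squared
correlation is
$$
\frac{k\langle u,\bar v\rangle^2}{1+(k-1)\|\bar v\|^2}
=\frac{k|\hat g(\omega)|^2}{1+(k-1)|\hat g(\omega)|^2}+o(1)
\qquad(L\to\infty).
$$
Take all the modes with $\omega$ in a fixed compact interval of $(0,\infty)$,
where $|\hat g|$ stays below one. As $\rho\to\infty$, the standardized pairs
$(U,V)$ become jointly Gaussian and the $U$'s become independent. The mutual
information of the limit is then at least the sum over the pairs, and each pair
contributes $F_k(|\hat g(\omega)|^2)+o(1)$. There are two modes per frequency
step $2\pi/L$. Applying (F2), letting $L\to\infty$ and enlarging the interval,
we find that for every density $g$,
\be
\label{eq:speclower}
\liminf_{\rho\to\infty}\underline R_k(g,\rho)\ge J_k(g).
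\ee

\subsection{Many Vesicles with a Fixed Deadline}
The upper bound takes more work, because it must exclude any information beyond
the Gaussian fluctuations. We begin with a general pair $(X,Y)$ whose joint
density with respect to the product of its marginals is square integrable. That
density has a singular value expansion
$\sum_{j\ge0}\sigma_j\varphi_j(x)\xi_j(y)$, with $\varphi_0=\xi_0=1$ and
$1=\sigma_0\ge\sigma_1\ge\cdots$. Assume that $\sigma_1<1$.

Draw $n$ independent pairs, and keep only the unordered collection of $X$'s and
the unordered collection of $Y$'s. Let $\ell_n$ be the joint density of these
two collections with respect to the product of their laws, and let $E_0$ denote
expectation under that product. It is proved in \cite{BH}, and for general
spaces in \cite[Theorem 1]{JWX}, that $E_0[\ell_n^2]$ is the coefficient of
$z^n$ in $\prod_{j\ge0}(1-z\sigma_j^2)^{-1}$. Since $\sigma_0=1$,
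\be
\label{eq:BH}
E_0[\ell_n^2]\le\Pi=\prod_{j\ge1}\frac1{1-\sigma_j^2}.
\ee
By Jensen's inequality, the mutual information between the two collections is at
most $\log\Pi$, for every $n$. We also need its limit, with $k$ outputs per
input.

\begin{lemma}
\label{lem:broken}
Let $X_1,\ldots,X_n$ be independent copies of $X$. Given these, draw
$Y_{i1},\ldots,Y_{ik}$ from the law of $Y$ given $X=X_i$, all independently. Let
$I_n$ be the mutual information between the unordered collection $\cal X$ of the
$X_i$ and the unordered collection of all the $Y_{il}$. Then
$I_n\le k\log\Pi$ and
$$
\lim_{n\to\infty}I_n=\sum_{j\ge1}F_k(\sigma_j^2).
$$
\end{lemma}
\begin{Proof}
Fix $m$. For $1\le j\le m$, set
$$
U_j=n^{-1/2}\sum_i\varphi_j(X_i),\qquad V_{jl}=n^{-1/2}\sum_i\xi_j(Y_{il}).
$$
By the central limit theorem these converge jointly to a family with
$V_{jl}=\sigma_jU_j+(1-\sigma_j^2)^{1/2}N_{jl}$, where all the $U_j$ and
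$N_{jl}$ are independent standard normal variables. In the limit, $U_j$ and
$\sum_lV_{jl}$ have mutual information $F_k(\sigma_j^2)$. So (F2) gives
$\liminf I_n\ge\sum_{j\le m}F_k(\sigma_j^2)$ for every $m$.

Next let $k=1$. Under $E_0$ the vector $(U,V)$ converges to a standard normal
vector. Let $\ell^{(m)}$ be the density of the correlated limit with respect to
this standard one. Direct calculation gives
$$
E[(\ell^{(m)})^2]=\Pi_m=\prod_{j=1}^m\frac1{1-\sigma_j^2},\qquad
E[\ell^{(m)}\log\ell^{(m)}]=\sum_{j=1}^mF_1(\sigma_j^2).
$$
For bounded continuous $f\ge0$, expanding the square and using (\ref{eq:BH})
yields
$$
\limsup_{n\to\infty}E_0\big[(\ell_n-f(U,V))^2\big]
\le\Pi-\Pi_m+E\big[(\ell^{(m)}-f)^2\big].
$$
The right side can be made arbitrarily small by choosing $m$ and then $f$. The
functional $h\mapsto E[h\log h]$ is uniformly continuous on $L^2$-bounded sets
of nonnegative functions, with a modulus that does not depend on the probability
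space. Also, $E_0[f\log f]$ converges to its Gaussian value. Hence
$I_n=E_0[\ell_n\log\ell_n]\to\sum_{j\ge1}F_1(\sigma_j^2)$.

For general $k$, let ${\cal Y}_l$ be the unordered collection
$\{Y_{1l},\ldots,Y_{nl}\}$. The ${\cal Y}_l$ are independent given $\cal X$, so
$$
I_n\le I({\cal X};{\cal Y}_1,\ldots,{\cal Y}_k)
=kI({\cal X};{\cal Y}_1)-\TC({\cal Y}_1,\ldots,{\cal Y}_k)\le k\log\Pi .
$$
In the Gaussian limit, $V_{j1},\ldots,V_{jk}$ have total correlation
$kF_1(\sigma_j^2)-F_k(\sigma_j^2)$. The case $k=1$ and (F2) now give
$$
\limsup_{n\to\infty}I_n\le\sum_{j\le m}F_k(\sigma_j^2)+k\sum_{j>m}F_1(\sigma_j^2).
$$
Letting $m\to\infty$ completes the proof.
\end{Proof}

\subsection{Singular Values}
The function $F_k$ is infinite at one, so we must control the singular values
near one. Translation is continuous in $L^1$. We can therefore choose $\delta>0$
such that moving a vesicle's release time by at most $2\delta$ changes the joint
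law of its $k$ arrival times by at most $1/2$ in total variation.

\begin{lemma}
\label{lem:gap}
Let $X$ be uniform on $[0,L]$, and put $N=\lceil L/\delta\rceil$. Let $Y$ be
either one specified arrival time or the vector of all $k$ arrival times from a
vesicle released at $X$. Let $X'$ be a function of $X$ such that $(X',Y)$ has a
square-integrable density as above. Then its singular values obey
$1-\sigma_j^2\ge\frac1{12}\min\{1,j/N\}^2$. Consequently,
\be
\label{eq:logsum}
\sum_{j=1}^m\log\frac1{1-\sigma_j^2}\le2m\log\frac{10N}{m},\qquad1\le m\le N .
\ee
\end{lemma}
\begin{Proof}
For $f\in L^2[0,L]$, let $h(Y)=E[f(X)|Y]$ and
$\varepsilon(t)=E[(f(t)-h(Y))^2|X=t]$. If $|t-t'|\le2\delta$, the two
conditional laws of $Y$ share mass at least $1/2$. So
$$
\varepsilon(t)+\varepsilon(t')\ge\tfrac14(f(t)-f(t'))^2 .
$$
Cut $[0,L]$ into $N$ equal cells. On cell $i$, let $f_i$ and $v_i$ be the mean
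and variance of $f$, and let $\varepsilon_i$ be the mean of $\varepsilon$.
Averaging the last inequality gives $v_i\le4\varepsilon_i$ and
$(f_i-f_{i+1})^2\le4(\varepsilon_i+\varepsilon_{i+1})$. Therefore
$$
\frac{E\,\Var(f(X)|Y)}{E[f(X)^2]}\ge\frac1{12}\cdot
\frac{\sum_iv_i+\sum_i(f_i-f_{i+1})^2}{\sum_iv_i+\sum_if_i^2}.
$$
The last quotient has the eigenvalues $4\sin^2(\pi j/2N)\ge(j/N)^2$ of the
Laplacian of a path, for $0\le j<N$. All its other eigenvalues equal one. The
numbers $1-\sigma_j^2$ are the min-max values of the left side over functions of
$X'$, and the first claim follows. Inequality (\ref{eq:logsum}) then follows
from $m!\ge(m/e)^m$ and $12e^2<100$.
\end{Proof}

Now let $g$ be regular, let $X$ be uniform on $[0,L]$, and let $Y=X+D$. The
squared singular values $\sigma_j^2(L)$ are the eigenvalues of the operator
$A_L$ on $L^2[0,L]$ with kernel
$$
A_L(t,t')=\int\frac{g(s-t)g(s-t')}{w_L(s)}\,ds,\qquad
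w_L(s)=\int_0^Lg(s-t)\,dt\le1 .
$$
Replacing $w_L$ by one gives a truncated convolution operator $A_L^\circ$. Its
kernel is $c(t-t')$, where $c$ is the autocorrelation of $g$, and
$0\le A_L^\circ\le A_L\le1$ as operators. Since
$\int_0^Lg(s-t)^2dt\le g^*((s-L)_+)\,w_L(s)$, we have
\begin{align}
\Tr A_L&\le Lg^*(0)+\int_0^\infty g^*,\label{eq:trace}\\
\Tr(A_L-A_L^\circ)&\le g^*(0)\int_0^L\bG+\int_0^\infty g^*=o(L).\nonumber
\end{align}
The first bound supplies the square integrability assumed above. The second
shows that $\Tr A_L^q-\Tr(A_L^\circ)^q=o(L)$ for each integer $q\ge1$.

As in Szeg\H{o}'s theorem \cite{GS}, dominated convergence shows that
$\Tr(A_L^\circ)^q/L$ tends to the $q$-fold convolution of $c$ evaluated at zero,
which is $\frac1{2\pi}\int|\hat g|^{2q}$. By polynomial approximation,
$$
\frac1L\sum_{j\ge0}F(\sigma_j^2(L))\to\frac1{2\pi}\int F(|\hat g(\omega)|^2)\,d\omega
$$
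whenever $F(x)$ is $x$ times a continuous function on $[0,1]$.

Apply this to $F(x)=F_k(\min\{x,1-\eta\})$ with $0<\eta<1/12$. The term $j=0$ is
negligible. By Lemma~\ref{lem:gap}, the truncation affects only indices
$j\le N\sqrt{12\eta}$. Since $F_k(x)\le\frac12\log\frac k{1-x}$, inequality
(\ref{eq:logsum}) bounds the untruncated contribution of those with $j\ge1$ by
$O(L\sqrt\eta\log(k/\eta))$. Letting $\eta\to0$, we obtain
\be
\label{eq:szego}
\lim_{L\to\infty}\frac1L\sum_{j\ge1}F_k(\sigma_j^2(L))=J_k(g)<\infty .
\ee

\subsection{Upper Bound}
Lemma~\ref{lem:broken} lets the emission rate grow at a fixed deadline, while
the definition of $\overline R_k$ lets the deadline grow first. To exchange the
limits, cut $[0,\tau)$ into $m=\lceil\tau/L\rceil$ blocks as before, with
$L\ge\delta$. Let ${\bf N}$ be the vector of vesicle counts in the blocks. Then
$$
I(\Svv;\Tmat)=I(\Svv;{\bf N})+I(\Svv;\Tmat|{\bf N}).
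$$

For the first term, tell the receiver which arrivals came from the same vesicle.
The vector ${\bf N}$ is the unordered collection of block indices. We can
therefore apply (\ref{eq:BH}) to the pair consisting of a vesicle's block index
and its $k$ arrival times. This pair has at most $m$ nonzero singular values, so
Lemma~\ref{lem:gap} on $[0,\tau]$ gives
$$
I(\Svv;{\bf N})\le2m\log\big(10\lceil\tau/\delta\rceil/m\big).
$$
This bound does not involve the emission rate.

For the second term, tell the receiver instead the block in which each arrival
was released. Given ${\bf N}$, the blocks are then independent channels. A full
block with $N_j$ vesicles carries the information $I_{N_j}$ of
Lemma~\ref{lem:broken}. The last block carries $O(1)$ on average as
$\tau\to\infty$, since each of its quanta contributes at most the logarithm of
the right side of (\ref{eq:trace}). The count in a full block converges to a
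Poisson variable $N'$ of mean $\rho L/k$, and the sequence $I_n$ is bounded.
Hence
$$
\overline R_k(g,\rho)\le\frac2L\log\frac{10L}{\delta}+\frac1LE[I_{N'}].
$$
We let $\rho\to\infty$ using Lemma~\ref{lem:broken}, and then $L\to\infty$ using
(\ref{eq:szego}). Together with (\ref{eq:speclower}), this proves the following
theorem.

\begin{theorem}
\label{thm:spectral}
{\bf [Vesicle Input at High Emission Rate]}

Let vesicles of $k$ quanta be released at independent uniform times. For every
first-passage density $g$,
$\liminf_{\rho\to\infty}\underline R_k(g,\rho)\ge J_k(g)$. If $g$ has a bounded,
nonincreasing, integrable envelope, then
$$
\lim_{\rho\to\infty}\underline R_k(g,\rho)=\lim_{\rho\to\infty}\overline R_k(g,\rho)
=J_k(g)<\infty .
$$
\end{theorem}

For exponential first passage, $|\hat g|^2/(1-|\hat g|^2)=\lambda^2/\omega^2$,
and so
\be
\label{eq:Jexp}
J_k=\frac1{4\pi}\int_{-\infty}^\infty\log\left(1+\frac{k\lambda^2}{\omega^2}\right)d\omega
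=\frac{\lambda\sqrt k}2 .
\ee
For one-dimensional free diffusion with diffusion coefficient $\cal D$ over a
distance $x$, the density is regular although its mean is infinite. Here
$|\hat g(\omega)|^2=e^{-y}$ with $y=x\sqrt{2|\omega|/\cal D}$, which gives
\be
J_1=\frac{\cal D}{2\pi x^2}\int_0^\infty y\log\frac1{1-e^{-y}}\,dy
=\frac{\zeta(3)}{2\pi}\,\frac{\cal D}{x^2}.
\ee

\section{Upper Bound for Coordinated Groups}
By (\ref{eq:Jexp}), simultaneous release of $k$ quanta earns $\lambda\sqrt k/2$
at high load. We now show that under exponential first passage no other
$k$-coordinated input does better to leading order in $k$, at any load.

Choose the unit of time so that $\lambda=1$. Then $Z(t)=Q(t)$ for almost every
$t$, and we take $\Lambda(t)=E[Q(t)]$, which is right continuous. Define
$$
W(t)=E[Q(t)|\Tmat]=\sum_{T_m\le t}e^{-(t-T_m)},
$$
together with $\Theta=k^{4/3}$ and $\tau'=\tau+1+\log(1+M)$. We let $M\to\infty$
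at fixed $k$ and $\rho$, so that $\tau'/\tau\to1$. All implied constants in this
section are absolute.

Both $Q(t)$ and $W(t)$ have mean $\Lambda(t)$ and are sums of independent
variables in $[0,k]$. Rosenthal's inequality \cite{Ros} bounds the sixth central
moment of such a sum by a constant times the cube of its variance plus the sum
of the sixth central moments of its terms. Thus
\be
\label{eq:sixth}
E(Q-\Lambda)^6+E(W-\Lambda)^6=O(k^3\Lambda^3+k^5\Lambda)
=O\big(k^3\max\{\Lambda,\Theta\}^3\big).
\ee

We apply Lemma~\ref{lem:intensity}. For $t>\tau$ we take $\tZ=\Lambda$, which
contributes at most $k(1+\log(1+M))=o(\tau)$ by (\ref{eq:convexorder}) and
(\ref{eq:tail}). For $t\le\tau$ the choice depends on the nonrandom value
$\Lambda(t)$.

\subsection{Times with $\Lambda(t)\ge\Theta$}
At these times we predict $Q(t)$ from past arrivals by a linear filter of
Kalman--Bucy type. Put $\gamma=\sqrt k$ and $Y=\sum_mY_m$, where
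$$
Y_m=\one\{T_m\le t<S_m\}-(\gamma-1)e^{-\gamma(t-S_m)}\one\{S_m<t\}.
$$
The predictor $\hat Q=Q(t)-Y+E[Y]$ depends only on the arrivals before $t$, and
its error is $Y-E[Y]$. For $u=t-T_m\ge0$, direct integration gives
$$
E[Y_m|\Tmat]=e^{-\gamma u},\qquad
\Var(Y_m|\Tmat)=\frac{k}{2\gamma-1}\,(e^{-u}-e^{-2\gamma u}).
$$
Let $\mu$ be the sum of the laws of the $T_m$. The $Y_m$ are independent given
$\Tmat$. Using independence between groups and the Cauchy--Schwarz inequality
within each group, we get
$$
\Var Y\le\frac{k\Lambda(t)}{2\gamma-1}+k\beta(t),\qquad
\beta(t)=\int_{[0,t]}e^{-2\gamma(t-s)}\mu(ds).
$$

For $t\ge s$ we have $1+\Lambda(t)\ge e^{-(t-s)}(1+\Lambda(s))$. Also
$\mu(ds)=d\Lambda+\Lambda\,ds$, and $d\Lambda/(1+\Lambda)\le d\log(1+\Lambda)$,
including at jumps. Hence
$$
\int_0^\tau\frac{\beta(t)}{1+\Lambda(t)}\,dt
\le\frac1{2\gamma-1}\int\frac{\mu(ds)}{1+\Lambda(s)}\le\frac{\tau'}{2\gamma-1},
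$$
and therefore
\be
\label{eq:kalman}
\int_{t\le\tau,\ \Lambda\ge\Theta}\frac{\Var Y}{2\Lambda}\,dt
\le\left(1+\frac1\Theta\right)\frac{k\tau'}{2\gamma-1}
=\left(\frac{\sqrt k}2+O(1)\right)\tau'.
\ee

Let $\epsilon=\frac12k^{-1/30}$, and let $\tZ$ be the point of
$[(1-\epsilon)\Lambda,(1+\epsilon)\Lambda]$ nearest to $\hat Q$. If $Q$ lies in
this interval, (\ref{eq:dbounds}) gives
$$
d(Q,\tZ)\le\frac{(Y-E[Y])^2}{2(1-\epsilon)\Lambda}.
$$
Otherwise $|Q-\Lambda|>\epsilon\Lambda$, and (\ref{eq:dbounds}) gives
$$
d(Q,\tZ)\le\frac{8(Q-\Lambda)^2}{\Lambda}\le\frac{8(Q-\Lambda)^6}{\epsilon^4\Lambda^5}.
$$
By (\ref{eq:sixth}), the mean of the last expression is
$O(k^3\epsilon^{-4}\Theta^{-2})=O(k^{7/15})$. We also have
$\epsilon\sqrt k=O(k^{7/15})$. In view of (\ref{eq:kalman}), these times
contribute at most $(\sqrt k/2+O(k^{7/15}))\tau'$.

\subsection{Times with $\Lambda(t)<\Theta$}
At these times $Q(t)$ need not be close to its mean, so we use $V$ to give the
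receiver a coarse description of $W$. The function $y(t)=t+\log(1+W(t))$ is
nondecreasing. With $\eta=k^{-4/9}$, let $V$ be the sequence
$$
V_j=\lceil y(j\eta^2)/\eta\rceil,\qquad1\le j\le n_1=\lceil\tau/\eta^2\rceil .
$$
This is a nondecreasing sequence of integers between $0$ and
$n_2=\lceil\tau'/\eta\rceil$. So for large $M$,
$$
H(V)\le\log\binom{n_1+n_2}{n_2}=O\big(\tau k^{4/9}\log(2k)\big).
$$

For $(j-1)\eta^2<t\le j\eta^2$, set
$$
\tZ(t)=\min\{e^{\eta V_j-t},\,3\Theta\},\qquad
\Delta_j=y(j\eta^2)-y((j-1)\eta^2).
$$
Then $1+W\le e^{\eta V_j-t}\le(1+W)e^{\eta+\Delta_j}$ and
$\sum_j\Delta_j\le\tau'$. Since $\Var(Q|\Tmat)\le W$, the first inequality in
(\ref{eq:dbounds}) gives
\be
\label{eq:low}
E[d(Q,\tZ)|\Tmat]\le\frac{W+(\tZ-W)^2}{\tZ}.
\ee

If $1+W\le3\Theta$, then $0\le\tZ-1-W\le\tZ\min\{1,\eta+\Delta_j\}$. The right
side of (\ref{eq:low}) is then at most $3+12\Theta(\eta^2+\Delta_j)$. Its
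integral is $O(\Theta\eta^2\tau')=O(k^{4/9}\tau')$.

If $1+W>3\Theta$, then $\tZ=3\Theta$ and $W-\Lambda\ge W/2\ge\Theta$. The right
side of (\ref{eq:low}) is then at most
$2W^2/(3\Theta)\le3(W-\Lambda)^6/\Theta^5$. By (\ref{eq:sixth}), this has mean
$O(k^{1/3})$.

So $H(V)$ and the times with $\Lambda<\Theta$ together contribute
$O(k^{7/15}\tau')$. None of our estimates depends on the particular
$k$-coordinated input. Adding them, and recalling Theorem~\ref{thm:spectral} and
(\ref{eq:Jexp}), we reach our last theorem.

\begin{theorem}
\label{thm:sqrt}
{\bf [Exponential First Passage: the value of coordination]}

There is an absolute constant $c_0$ such that, for exponential $g$ of mean
$1/\lambda$ and every $k\ge1$,
$$
\frac{\lambda\sqrt k}2\le\liminf_{\rho\to\infty}C^{(k)}(g,\rho)
\le\sup_{\rho>0}C^{(k)}(g,\rho)\le\frac{\lambda\sqrt k}2+c_0\lambda k^{7/15}.
$$
\end{theorem}

\section{Discussion \& Conclusion}
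Independent emission has an exact minimax solution. A source that knows only the
mean first-passage time can secure $\psi^*\approx0.5802$ nats per mean
first-passage time by releasing $a^*\approx1.338$ quanta in that time. The
general bound of \cite{RMS} gives at most $1/e\approx0.368$. No larger guarantee
is possible with independent emissions, and exponential first passage is the
only case in which the guarantee is tight.

This also explains the peak observed in \cite{RMS}. Under exponential first
passage, their curve is the exact optimum over independent inputs up to the
peak. Beyond the peak additional quanta are useless, and an optimal source
simply holds them until the deadline. The ceiling is a consequence of
independence. At high load, releasing quanta in pairs already gives
$\sqrt2/2\approx0.707$ nats per mean first-passage time, and larger vesicles
give arbitrarily large rates. The returns diminish, however. By
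Theorem~\ref{thm:sqrt}, a large rate of $R$ nats per mean first-passage time
needs groups of $(4+o(1))R^2$ quanta, however many quanta are available.

Several questions remain. We have not determined the unrestricted capacity, or
$C^{(k)}$ for any fixed $k\ge2$, and the error term in Theorem~\ref{thm:sqrt}
makes its upper bound useful only asymptotically. The worst-case property of the
exponential density is proved only for $k=1$. That proof relies on the number of
quanta in flight having a limiting law that depends only on the mean
first-passage time, which is no longer true when quanta are released in groups.

\end{document}
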